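\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,bm,mathrsfs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\U}{\mathscr U}
\newcommand{\Ll}{\mathcal L}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\qed}{\hfill$\square$}

\title{\bf Minimax Locally Sparse Estimation for Simultaneous Functional Quantile Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The slope in simultaneous functional quantile regression is a surface indexed by time and quantile level, and it may vanish on much of its domain. We determine the minimax rate for estimating this surface in every $L_p$ norm, $1\le p\le\infty$. The rate has three zones. It is exact up to constants inside each zone and up to logarithms on their boundaries. For example, if the slope has $m$ square-integrable derivatives, its non-null region has area at most $s$, and the predictor is ill-posed of degree $a$, then the $L_2$ rate is $\{s\log(e/s)/n\}^{m/(2m+2a+1)}$. The rates are attained by a locally sparse estimator that needs no restricted eigenvalue condition. We deduce the smallest signal at which the null region can be identified. We also prove that, in the two non-dense zones, convex penalized fits computed one quantile at a time are polynomially suboptimal for $p\ge2$, apart from one endpoint case.
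\end{abstract}

\section{Introduction}

The effect of temperature on a crop may be confined to a few weeks of the season, and these weeks need not be the same for poor and for good harvests. To describe such effects on soybean yield, Hu and Cao (2026) use the functional quantile regression (FQR) model
\begin{equation}\label{model}
Q_Y(u|\bm Z,X)=\bm Z^\top\bm\alpha(u)+\int_0^1\beta(t,u)X(t)\,dt,\qquad u\in\U .
\end{equation}
Here $Y$ is a scalar response, $\bm Z$ collects an intercept and a fixed number of scalar predictors, $X$ is a functional predictor, and $\U=[u_L,u_U]\subset(0,1)$ with $u_L<u_U$. The slope is defined on $\Omega=[0,1]\times\U$. It is called locally sparse when its null region $S_0=\{\beta=0\}$ is a substantial part of $\Omega$.

Most theory for FQR concerns estimators computed at one level $u$ at a time. Cardot et al.\ (2005) studied penalized splines. Kato (2012) obtained minimax $L_2$ and prediction rates for principal component estimators, uniformly in $u$. Li et al.\ (2021) and Sang et al.\ (2022) treated prediction and inference in reproducing kernel Hilbert spaces. These rates parallel those for mean regression in Crambes et al.\ (2009), Cardot and Johannes (2010) and Cai and Yuan (2012), and they do not involve the null region. Locally sparse estimators with oracle properties were developed by Lin et al.\ (2017) for the mean, and by Liang et al.\ (2023) and Liu et al.\ (2025) for a single quantile.

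The closest work is Hu and Cao (2026), who fit all levels jointly with splines on a triangulation $\Delta$. For $\beta$ in the Sobolev space $W_q^m(\Omega)$, where $m=d+1$ in their notation, their Theorem 1 gives a prediction error whose best order is $n^{-m/(2m+2)}$. Their Theorem 2 bounds the $\ell_2$ error of a group LASSO estimator under a restricted eigenvalue condition. That bound involves the total number of triangles, so it displays no explicit gain from local sparsity. It also deteriorates with the mesh. Bernstein polynomials are nonnegative and sum to one, so a unit coefficient vector carried by one triangle gives a linear predictor of size $O(|\Delta|^{1/2})$. The restricted eigenvalue over the usual group LASSO cone must therefore tend to zero. It has remained unclear how much local sparsity helps, when $S_0$ can be identified, and whether joint estimation can improve a rate of convergence.

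This article answers the three questions. The main result, Theorem 2, replaces the restricted eigenvalue bound by matching upper and lower bounds in every $L_p(\Omega)$, with the exact dependence on the area of the non-null region. Corollary 1 gives the optimal signal strength for identifying $S_0$, and Theorem 3 separates joint from level-by-level estimation. Along the way, Theorem 1 improves the prediction rate to the optimal $n^{-(2m+1)/(4m+4)}$.

The main step is to estimate each wavelet coefficient of $\beta$, at resolution $2^{-j}$ in time and $2^{-l}$ in the quantile, with an error of order $2^{aj-l}n^{-1/2}$. The error \emph{decreases} as the quantile resolution becomes finer, because the noise at neighbouring levels is nearly the same. We obtain it without knowing the covariance of $X$ or estimating a conditional density.

Several tools are borrowed. Least squares on an orthogonal pseudo-response is used by Barendse (2020) and He et al.\ (2023) for expected shortfall, and by Chetverikov et al.\ (2022) for a fixed weighted average of quantiles. Comparing regression weights with a Riesz representer follows Hirshberg and Wager (2021), and medians over blocks go back to Nemirovsky and Yudin (1983). Dense and sparse zones are familiar from wavelet methods for inverse problems (Donoho, 1995; Johnstone et al., 2004), where the exponents of $n$ in our first two zones already occur. Level-dependent thresholds appear in Delyon and Juditsky (1996). Benhaddou et al.\ (2013) use tensor wavelets with two resolutions, and compare joint with separate recovery, in deconvolution with a known kernel and Gaussian noise.

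Section 2 constructs the estimator, Section 3 states the results, and Section 4 discusses their scope. All proofs are in the supplementary material at the end of the article.

\section{Simultaneous Functional Quantile Regression}

We regard $W=(\bm Z,X)$ and $\theta(u)=(\bm\alpha(u),\beta(\cdot,u))$ as elements of the Hilbert space $\mathbb H=\mathbb R^{\dim\bm Z}\times L_2[0,1]$. The conditional quantile in \eqref{model} is then $Q_u=\ip{\theta(u)}{W}$. For $v=(z,f)\in\mathbb H$, put $\|v\|_\Sigma^2=E\ip vW^2$. The check function is $\rho_u(y)=uy+(-y)_+$. The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on the sample size, the resolution levels, the area $s$, or the distribution within the stated class.

We use orthonormal boundary-corrected wavelet bases $\bigcup_{j\ge0}\Phi_j$ of $L_2[0,1]$ and $\bigcup_{l\ge0}\Psi_l$ of $L_2(\U)$ (Cohen et al., 1993), with the scaling functions placed at level 0. They are chosen to have the following properties. Level $j$ has $\asymp2^j$ elements, supported on intervals of length $\lesssim2^{-j}$ with bounded overlap. Their $i$th derivatives are $O(2^{j(i+1/2)})$ for $0\le i\le m$. For $j\ge1$ they are orthogonal to polynomials of degree less than $m$. It follows in the usual way that
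\begin{equation}\label{stable}
\Big\|\sum_{\phi\in\Phi_j,\psi\in\Psi_l}c_{\phi\psi}\,\phi\otimes\psi\Big\|_p\asymp2^{(j+l)(1/2-1/p)}\|c\|_{\ell_p},\qquad1\le p\le\infty .
\end{equation}
Let $\gamma_{\phi\psi}=\iint\beta(t,u)\phi(t)\psi(u)\,dt\,du$. We estimate this coefficient from two independent samples of size $N$.

The first sample gives a pilot fit. For an integer $\sigma\ge2$ and a constant $M\ge\sup_u\|\theta(u)\|$, let $\tilde\theta_\sigma(u)$ be the minimizer of least norm, over $v=(z,f)$ with $\|v\|\le M$, of
\begin{equation}\label{pilot}
\frac1N\sum_{i=1}^N\rho_u(Y_i-\ip v{W_i})+\lambda\|f^{(\sigma)}\|_2^2,\qquad\lambda=N^{-(2\sigma+1)/(2\sigma+2)}.
\end{equation}

On the second sample, put $\tilde Q_{ui}=\ip{\tilde\theta_2(u)}{W_i}$. Extend $\psi\in\Psi_l$ by zero outside $\U$, and let $d\psi$ be its derivative as a signed measure, including the jumps at $u_L$ and $u_U$. We form the pseudo-responses
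\begin{equation}\label{pseudo}
T_i=\int\{(\tilde Q_{ui}-Y_i)_+-u\tilde Q_{ui}\}\,d\psi(u)
\end{equation}
and apply ridge regression to them. With $v_\phi=(0,\phi)\in\mathbb H$, the estimate is
\begin{equation}\label{ridge}
\tilde\gamma_{\phi\psi}=\frac1N\sum_{i=1}^N\ip{v_\phi}{\hat\Sigma_\tau^{-1}W_i}T_i,\qquad
\hat\Sigma_\tau=\frac1N\sum_{i=1}^NW_i\otimes W_i+\tau I,\qquad\tau=\frac{2^{3l}}N .
\end{equation}

\subsection{Locally Sparse Estimation of the Slope}

Let $k_{\max}=\lfloor\frac15\log_2n\rfloor$, and let $s\in(0,1]$ be an upper bound on the area of $\{\beta\ne0\}$. The choice $s=1$ imposes no restriction. The estimator has three steps.

\begin{enumerate}
\item For $j,l\le k_{\max}$, take an odd number $B_{jl}$ of disjoint blocks of $2N$ observations, where $N=\lfloor n/(2B_{jl})\rfloor$. For $(\phi,\psi)\in\Phi_j\times\Psi_l$, compute \eqref{ridge} in each block and let $\bar\gamma_{\phi\psi}$ be the median.
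\item With thresholds $\lambda_{jl}$, set
\[
\check\beta=\sum_{j,l\le k_{\max}}\ \sum_{\phi\in\Phi_j,\psi\in\Psi_l}\mathrm{sign}(\bar\gamma_{\phi\psi})(|\bar\gamma_{\phi\psi}|-\lambda_{jl})_+\,\phi\otimes\psi .
\]
\item Let $\hat S_1$ be the set of area $\min(s,|\Omega|)$ on which $|\check\beta|$ is largest, with ties resolved in favour of smaller $t$. The final estimator is $\hat\beta=\check\beta\,1_{\hat S_1}$.
\end{enumerate}

\subsection{Parameter Tuning}

Let $a$ be the degree of ill-posedness in condition (C4) below, and write $b=a+1/2$. For sufficiently large constants $K_1$ and $K_2$, we take
\[
\lambda_{jl}=K_2\,2^{aj-l}(B_{jl}/n)^{1/2}
\]
and choose $B_{jl}$ in one of two ways.

\medskip\noindent\textbf{Option 1.} $B_{jl}$ is the least odd integer exceeding $K_1\log n$. This option uses neither the loss nor the Sobolev indices $(m,q)$, beyond an upper bound on $m$ for the choice of the bases.

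\medskip\noindent\textbf{Option 2.} $B_{jl}$ is the least odd integer exceeding $K_1\{\log(e/s)+|(j\vee l)-k_*|+l\}$, where the real number $k_*$ solves $2^{-(m+b)k_*}=s^{1/q}\{\log(e/s)/n\}^{1/2}$. This option gives the exact logarithmic factor in the dense zone.

\section{Theoretical Properties}

Fix a sufficiently large constant $C_0$. We begin with three conditions.
\begin{enumerate}
\item[(C1)] The pairs $(Y_i,W_i)$, $i\le n$, are i.i.d.\ and satisfy \eqref{model}, and $\|W\|\le C_0$ a.s.
\item[(C2)] Given $W$, the response has a density bounded by $C_0$. The density is at least $1/C_0$ within distance $1/C_0$ of $Q_u$, for every $u\in\U$.
\item[(C3)] $\|\bm\alpha\|_{W_\infty^2(\U)}\le C_0$ and $\|\beta\|_{W_q^m(\Omega)}\le C_0$. Here $m$ is an integer, and either $m\ge4$ and $1\le q\le\infty$, or $m=3$ and $2\le q\le\infty$.
\end{enumerate}
They correspond to (A1)--(A3), (A5) and (A6) of Hu and Cao (2026), with the density condition stated conditionally and uniformly. The first result concerns prediction.

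\begin{theorem}
Assume (C1)--(C3) with $q\ge2$; here $\bm\alpha$ need only be bounded. Computed from all $n$ observations, the estimator \eqref{pilot} satisfies
\[
E\int_\U\|\tilde\theta_m(u)-\theta(u)\|_\Sigma^2\,du\lesssim n^{-(2m+1)/(2m+2)} .
\]
No estimator has a smaller order uniformly under these conditions. For $q<2$, the upper bound holds with $m-1$ in place of $m$.
\end{theorem}

When $\bm Z=1$, this loss dominates the square of the norm $\|\cdot\|_{\Gamma_X,2}$ used by Hu and Cao, which is $\int_\U\mathrm{var}\ip{f(\cdot,u)}X\,du$ for a surface $f$. The same holds up to a constant when the canonical correlations of $\bm Z$ and $X$ are bounded away from one. For every $q$ the resulting rate is faster than $n^{-m/(2m+2)}$. The exponent is known from mean regression (Crambes et al., 2009), and the proof uses a standard localization argument; see Li et al.\ (2021) for a single quantile.

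We now turn to the slope itself. Define $\|f\|_{-a}^2=\sum_j2^{-2aj}\sum_{\phi\in\Phi_j}\ip f\phi^2$. For smooth enough wavelets, $\|\cdot\|_{-a}$ is equivalent to the norm dual to $W_2^a[0,1]$. We add two conditions.
\begin{enumerate}
\item[(C4)] For some $a>1/2$, $\|f\|_{-a}\le C_0\|(z,f)\|_\Sigma$ for all $(z,f)\in\mathbb H$.
\item[(C5)] $E\ip vW^4\le C_0\|v\|_\Sigma^4$ for all $v\in\mathbb H$.
\end{enumerate}
Condition (C4) is one half of the usual link condition (Cardot and Johannes, 2010). It is compatible with a compact covariance operator and requires no gaps between eigenvalues. Condition (C5) is the moment condition of Cai and Yuan (2012). As an example, let $X=\sum_j2^{-aj}\sum_{\phi\in\Phi_j}\epsilon_\phi\phi$, where the $\epsilon_\phi$ and the non-constant entries of $\bm Z$ are independent random signs. This design is bounded and satisfies (C4), (C5) and the reverse inequality
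\begin{equation}\label{reverse}
E\ip fX^2\le C_0\|f\|_{-a}^2\qquad\text{for all }f\in L_2[0,1].
\end{equation}

Let $\mathcal P(s)$ be the class of distributions that satisfy (C1)--(C5) and $|\{\beta\ne0\}|\le s$. The shape of the non-null region is arbitrary. For a loss index $1\le p\le\infty$, put
\[
D=\frac1q-\frac1p,\qquad D_1=\frac m{pb},\qquad D_2=\frac{m(1/2+1/p)}{a+1}.
\]
Since $b>1$, we have $D_1<D_2$. Define
\begin{equation}\label{rate}
r_n=\begin{cases}
s^{\frac1p-\frac b{q(m+b)}}\left\{\dfrac{\log(e/s)}n\right\}^{\frac m{2(m+b)}},&D<D_1\quad\text{(zone I, dense)},\\[3mm]
\left(\dfrac{\log n}n\right)^{\frac{m-D}{2(m+b-1/q)}},&D_1<D<D_2\quad\text{(zone II)},\\[3mm]
\left(\dfrac{\log n}n\right)^{\frac{m-2D}{2(m+a-2/q)}},&D>D_2\quad\text{(zone III)}.
\end{cases}
\end{equation}
The case $p=q=\infty$ is included in zone II. The other cases with $D\in\{D_1,D_2\}$ are called boundary cases, and in them $r_n$ is given by the middle formula. Finally, let $s_n=(\log n/n)^{1/\{2(m+b-1/q)\}}$.

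\begin{theorem}
The following statements hold for all large $n$, uniformly in $s\in[s_n,1]$.
\begin{enumerate}
\item[(i)] With Option 2 in zone I and Option 1 in zones II and III,
\[
\sup_{\mathcal P(s)}E\|\hat\beta-\beta\|_p\lesssim r_n .
\]
In zone I, Option 1 gives this bound with $\log n$ in place of $\log(e/s)$. In the boundary cases it gives the bound $r_n\log^2n$.
\item[(ii)] In all cases, with the infimum taken over all estimators,
\[
\inf_{\beta^\dagger}\sup_{\mathcal P(s)}E\|\beta^\dagger-\beta\|_p\gtrsim r_n .
\]
This remains true if the law of $W$ is known and is any fixed law satisfying $\|W\|\le C_0$, (C4), (C5) and \eqref{reverse}.
\end{enumerate}
\end{theorem}

For $p=q=2$ the minimax rate is therefore
\[
\{s\log(e/s)/n\}^{m/(2m+2a+1)}.
\]
Local sparsity acts as if the sample size were multiplied by $1/\{s\log(e/s)\}$, and $s=1$ recovers the classical rate of functional regression. The zones correspond to different hardest slopes. In zone I the effect is spread over many short periods. In zone II it occupies one short period and a fixed range of quantiles. In zone III it occupies one short period and an equally short range of quantiles.

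The case $p=\infty$ determines how well the null region can be identified.

\begin{corollary}
Let $r_n$ be the rate \eqref{rate} for $p=\infty$, and suppose that $mq\ne2(a+1)$ and $s\ge s_n$. Use Option 1 and put $\hat S_0=\{|\check\beta|\le K_3r_n\}$ for a large constant $K_3$. Uniformly over $\mathcal P(s)$, with probability $1-O(1/n)$,
\[
S_0\subset\hat S_0\subset\{|\beta|\le2K_3r_n\}.
\]
Conversely, there is $c>0$ such that, for large $n$, every set estimator $S^\dagger$ violates $S_0\subset S^\dagger\subset\{|\beta|\le cr_n\}$ with probability at least $1/2$ under some member of $\mathcal P(s)$.
\end{corollary}

Last, we compare with fitting one quantile at a time. Let $\bm Z=1$. Call an estimator \emph{levelwise} if, for each $u$, its intercept and slope form the minimizer of least norm of
\begin{equation}\label{levelwise}
\sum_{i=1}^n\rho_u(Y_i-z-\ip f{X_i})+\mathrm{pen}_u(f).
\end{equation}
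The convex penalty $\mathrm{pen}_u:L_2[0,1]\to[0,\infty]$ may depend on $u$, $n$, the class $\mathcal P(s)$ and $X_1,\dots,X_n$, but not on the responses. This covers principal component truncation, penalized splines, and LASSO and group LASSO fits with the best deterministic tuning.

\begin{theorem}
Let $2\le p\le\infty$ and $s\ge s_n$. For large $n$, every levelwise estimator $\beta^\dagger$ satisfies
\[
\sup_{\mathcal P(s)}E\|\beta^\dagger-\beta\|_p\gtrsim n^{-\frac{m-2D}{2(m+b-2/q)}} .
\]
Whenever $D>D_1$, this exceeds $r_n$ by a positive power of $n$. In particular it does so for $p=\infty$ and every $q<\infty$.
\end{theorem}

For example, take $m=3$, $q=2$ and $a=1$. The uniform error of $\hat\beta$ is of order $(\log n/n)^{5/16}$, while no levelwise estimator improves on $n^{-2/7}$.

\section{Conclusions and Discussion}

Hu and Cao (2026) argue for exploiting local sparsity and for fitting the quantile levels jointly. Our results quantify both benefits. In the dense zone a small non-null region lowers the minimax risk by a power of its area. Beyond that zone, joint estimation improves the exponent of $n$ over levelwise fitting. This includes the uniform loss, which governs identification of the null region.

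The results have some limits. They concern the estimators of Section 2, and we do not claim that the triangulation group LASSO attains the same rates. Conditions (C4) and (C5) replace the restricted eigenvalue condition and are not consequences of it. Theorem 2 also uses two derivatives of $\bm\alpha$. The tuning uses $a$, $s$ and $C_0$, and Option 2 and Corollary 1 also use $(m,q)$. A logarithmic gap remains in the boundary cases, and areas below $s_n$ are not treated. Numerical performance has not been studied here.

\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}

We first record consequences of (C3). It implies $m-2/q\ge2$. By Sobolev embedding it also implies $\|\beta\|_{W_2^3(\Omega)}\lesssim1$. The derivatives of $\beta$ of order at most two thus belong to $W_2^1(\U;L_2[0,1])$ and are bounded as $L_2[0,1]$-valued functions of $u$. Hence
\begin{equation}\label{smooth}
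\theta\text{ and }\theta'\text{ are bounded and Lipschitz on }\U,\qquad\sup_u\|\partial_t^2\beta(\cdot,u)\|_2\lesssim1 .
\end{equation}
Let $\beta_{jl}$ be the projection of $\beta$ on the span of $\Phi_j\otimes\Psi_l$. A univariate level-$j$ projection is uniformly bounded on $L_q$. By the vanishing moments, it has norm $O(2^{-mj})$ from $W_q^m$ to $L_q$. Using the second fact in the variable with the finer level and the first fact in the other gives
\begin{equation}\label{jackson}
\|\beta_{jl}\|_q\lesssim2^{-m(j\vee l)} .
\end{equation}
Finally, if $F$ is the conditional distribution function of $Y$ given $W$, then for real $\delta$,
\begin{equation}\label{excess}
E\{\rho_u(Y-Q_u-\delta)-\rho_u(Y-Q_u)\mid W\}=\int_0^\delta\{F(Q_u+y)-F(Q_u)\}\,dy .
\end{equation}
By (C2) this lies in $[0,C_0\delta^2/2]$, and it is $\gtrsim\delta^2$ for $|\delta|\le2MC_0$.

\subsection*{S1\quad The Pilot Estimator}

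\begin{lemma}\label{lempilot}
Under (C1) and (C2), for each $u\in\U$,
\[
E\|\tilde\theta_\sigma(u)-\theta(u)\|_\Sigma^2\lesssim\lambda\{1+\|\partial_t^\sigma\beta(\cdot,u)\|_2^2\}.
\]
\end{lemma}

\noindent\emph{Proof.} Write $\mathcal J(v)=\|f^{(\sigma)}\|_2$ for $v=(z,f)$, and assume $\mathcal J_0=\mathcal J(\theta(u))<\infty$. Let $x^2=C_*^2\lambda(1+\mathcal J_0^2)$ with $C_*\ge1$ large. Define
\[
\mathcal V=\{v:\|\theta(u)+v\|\le M,\ \|v\|_\Sigma^2+\lambda\mathcal J(v)^2\le x^2\},\qquad
\mathcal Z=\sup_{v\in\mathcal V}|(P_N-P)\mathcal E_v|,
\]
where $\mathcal E_v=\rho_u(Y-Q_u-\ip vW)-\rho_u(Y-Q_u)$ and $P_N$ is the empirical measure.

Let $k=\lceil N^{1/(2\sigma+2)}\rceil$. Let $\mathbb H_k$ consist of the pairs $(z,f)$ with $f$ a polynomial of degree less than $\sigma$ on each of $k$ equal intervals. Every $v$ is within distance $k^{-\sigma}\mathcal J(v)$ of $\mathbb H_k$. Take an orthonormal basis $(\zeta_r)$ of $\{\ip vW:v\in\mathbb H_k\}$ in $L_2(P)$; it has $O(k)$ elements. Put $W^\perp=W-\sum_r\zeta_rE(\zeta_rW)$. Then $E\|W^\perp\|^2\le C_0^2$, and $W^\perp$ is a.s.\ orthogonal to $\mathbb H_k$. Moreover
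\[
\ip vW=\sum_rc_r\zeta_r+\ip v{W^\perp},\qquad\sum_rc_r^2\le\|v\|_\Sigma^2 .
\]
With independent random signs $\epsilon_i$, symmetrization, contraction and the Cauchy--Schwarz inequality give
\[
E\mathcal Z\lesssim E\sup_{v\in\mathcal V}\Big|\frac1N\sum_i\epsilon_i\ip v{W_i}\Big|
\lesssim\frac{x\sqrt k+k^{-\sigma}x\lambda^{-1/2}}{\sqrt N}\lesssim x\sqrt\lambda .
\]
The functions $\mathcal E_v$ are uniformly bounded and have variance at most $x^2$. For such a class, Talagrand's inequality (Bousquet, 2002) gives $\mathcal Z\le2E\mathcal Z+C(x\sqrt{y/N}+y/N)$ with probability at least $1-e^{-y}$. With $y=N\lambda$ we obtain $\mathcal Z\le Cx^2/C_*$.

On this event, consider $v\in\mathcal V$ with $\|v\|_\Sigma^2+\lambda\mathcal J(v)^2=x^2$. By \eqref{excess}, the criterion \eqref{pilot} at $\theta(u)+v$ exceeds its value at $\theta(u)$ by at least
\[
c\|v\|_\Sigma^2-\mathcal Z+\tfrac12\lambda\mathcal J(v)^2-2\lambda\mathcal J_0^2\ge\{\min(c,\tfrac12)-C/C_*-2/C_*^2\}x^2>0 .
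\]
Convexity forces $\tilde\theta_\sigma(u)-\theta(u)\in\mathcal V$. Off the event the error is at most $2MC_0$, and $e^{-N\lambda}\lesssim\lambda$. \qed

\medskip
Integrating over $u$ with $\sigma=m$ proves the upper bound in Theorem 1. For $q<2$ use $\sigma=m-1$ and the embedding $W_q^m(\Omega)\subset W_2^{m-1}(\Omega)$. The lower bound is proved in Section S4.

\subsection*{S2\quad The Error in One Coefficient}

\begin{lemma}\label{lemcoef}
Assume (C1)--(C5). If $\phi\in\Phi_j$, $\psi\in\Psi_l$ and $2^l\le N^{2/9}$, then
\[
E|\tilde\gamma_{\phi\psi}-\gamma_{\phi\psi}|^{1/2}\lesssim(2^{aj-l}N^{-1/2})^{1/2}.
\]
\end{lemma}

\noindent\emph{Proof.} Put $w=2^{-l}$, so that $\|\psi\|_1\lesssim w^{1/2}$, $\int|d\psi|\lesssim w^{-1/2}$ and $\tau=w^{-3}/N$. Let $\mathcal F$ be generated by the first sample and the covariates of the second. Sums and $P_N$ refer to the second sample.

\emph{Step 1: the weights.} Let $\omega_i=\ip{v_\phi}{\hat\Sigma_\tau^{-1}W_i}$ and $\kappa^2=\ip{v_\phi}{\hat\Sigma_\tau^{-1}v_\phi}$. Since $\hat\Sigma_\tau$ dominates both $P_N(W\otimes W)$ and $\tau I$,
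\begin{equation}\label{weights}
\frac1N\sum_i\omega_i^2\le\kappa^2,\qquad\max_i|\omega_i|\le C_0\kappa\tau^{-1/2}.
\end{equation}
By (C4), $|\ip{v_\phi}v|\le C_02^{aj}\|v\|_\Sigma$. The Riesz theorem gives a function $g$ of $W$ with $E(gW)=v_\phi$ and $Eg^2\le C_0^22^{2aj}$. For every $v$,
\begin{align*}
\ip{v_\phi}v&=P_N(g\ip vW)+\ip{v_\phi-P_N(gW)}v\\
&\le\{P_Ng^2+\tau^{-1}\|v_\phi-P_N(gW)\|^2\}^{1/2}\ip v{\hat\Sigma_\tau v}^{1/2}.
\end{align*}
Taking $v=\hat\Sigma_\tau^{-1}v_\phi$ shows that $\kappa^2$ is at most the expression in braces. As $N\tau\ge1$,
\begin{equation}\label{kappa}
E\kappa^2\le\{1+C_0^2/(N\tau)\}Eg^2\lesssim2^{2aj}.
\end{equation}

\emph{Step 2: the ideal pseudo-response.} Let $T^*$ be \eqref{pseudo} with the true quantile in place of the pilot. The function $u\mapsto(Q_u-Y)_+-uQ_u$ is Lipschitz. Its derivative is a.e.\ $-Q_u-Q_u'H_u$, where $H_u=u-1\{Y<Q_u\}$ and $Q_u'=\ip{\theta'(u)}W$. Integration by parts yields
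\[
T^*=\ip{\theta_\psi}W+\xi,\qquad\theta_\psi=\int\theta(u)\psi(u)\,du,\qquad\xi=\int Q_u'H_u\psi(u)\,du .
\]
We have $\ip{v_\phi}{\theta_\psi}=\gamma_{\phi\psi}$ and $E(\xi|W)=0$. We claim that
\begin{equation}\label{ideal}
\|\theta_\psi\|\lesssim w^{5/2},\qquad E(\xi^2|W)\lesssim w^2 .
\end{equation}
For $l=0$ both bounds follow from boundedness. For $l\ge1$, $\psi$ annihilates affine functions, so \eqref{smooth} gives $\|\theta_\psi\|\lesssim w^2\|\psi\|_1$. Next fix $u_1$ in the support of $\psi$ and write $\xi=\int(Q_u'H_u-Q_{u_1}'H_{u_1})\psi(u)\,du$. The function $Q_u'$ is bounded and Lipschitz, and $E\{(H_u-H_{u_1})^2|W\}\le|u-u_1|$. Minkowski's inequality gives $E(\xi^2|W)^{1/2}\lesssim w^{1/2}\|\psi\|_1\lesssim w$. This proves \eqref{ideal}.

\emph{Step 3: the effect of the pilot.} Put $\delta_{ui}=\tilde Q_{ui}-Q_{ui}$, where $Q_{ui}=\ip{\theta(u)}{W_i}$, and
\[
R_i=\int\delta_{ui}^2\,|d\psi|(u),\qquad R=\Big(\frac1N\sum_iR_i^2\Big)^{1/2}.
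\]
The definition of $\rho_u$ gives the identity
\[
T_i-T_i^*=\int\{\rho_u(Y_i-\tilde Q_{ui})-\rho_u(Y_i-Q_{ui})\}\,d\psi(u).
\]
The integrand is at most $|\delta_{ui}|$ in absolute value. By \eqref{excess} and the Cauchy--Schwarz inequality,
\begin{equation}\label{orth}
|E(T_i-T_i^*|\mathcal F)|\lesssim R_i,\qquad\mathrm{var}(T_i-T_i^*|\mathcal F)\lesssim w^{-1/2}R_i .
\end{equation}
Apply Minkowski's inequality, then Jensen's inequality and (C5) conditionally on the first sample, and then Lemma \ref{lempilot} with $\sigma=2$ and \eqref{smooth}. This gives
\begin{equation}\label{ER}
ER\le\int E\Big(\frac1N\sum_i\delta_{ui}^4\Big)^{1/2}|d\psi|(u)\lesssim w^{-1/2}N^{-5/6}\le wN^{-1/2}.
\end{equation}
The last inequality is the assumption $2^l\le N^{2/9}$.

\emph{Step 4: conclusion.} We have the decomposition
\[
\tilde\gamma_{\phi\psi}-\gamma_{\phi\psi}=-\tau\ip{v_\phi}{\hat\Sigma_\tau^{-1}\theta_\psi}+\frac1N\sum_i\omega_i\xi_i+\frac1N\sum_i\omega_i(T_i-T_i^*).
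\]
The first term is at most $\kappa\tau^{1/2}\|\theta_\psi\|\lesssim\kappa wN^{-1/2}$ in absolute value. Given $\mathcal F$, each of the two sums has independent summands. By \eqref{weights} and \eqref{ideal}, the second term has conditional mean zero and conditional variance $O(\kappa^2w^2/N)$. By \eqref{weights} and \eqref{orth}, the third term has conditional mean $O(\kappa R)$, and its conditional variance is at most a constant times
\[
\frac{w^{-1/2}}{N^2}\sum_i\omega_i^2R_i\le\frac{w^{-1/2}}N\,\kappa R\max_i|\omega_i|\lesssim\kappa^2wN^{-1/2}R .
\]
Therefore $E(|\tilde\gamma_{\phi\psi}-\gamma_{\phi\psi}|\mid\mathcal F)\lesssim\kappa(wN^{-1/2}+R)$. The Jensen and Cauchy--Schwarz inequalities now give
\[
E|\tilde\gamma_{\phi\psi}-\gamma_{\phi\psi}|^{1/2}\lesssim(E\kappa)^{1/2}(wN^{-1/2}+ER)^{1/2},
\]
and \eqref{kappa} and \eqref{ER} finish the proof. \qed

\medskip
Under either option, $B=B_{jl}\lesssim\log n$ for $j,l\le k_{\max}$ and $s\ge s_n$. Thus $2^l\le n^{1/5}\le N^{2/9}$ for large $n$. By Lemma \ref{lemcoef} and Markov's inequality, one block errs by more than $x\lambda_{jl}$ with probability at most $C(K_2x)^{-1/2}$. The median can do so only if at least half of the blocks do. For large $K_2$ and all $x\ge1$,
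\begin{equation}\label{median}
P(|\bar\gamma_{\phi\psi}-\gamma_{\phi\psi}|>x\lambda_{jl})\le2^B\{C(K_2x)^{-1/2}\}^{B/2}\le e^{-B}x^{-B/4}.
\end{equation}
Integrating this tail shows that, for $1\le p'\le B/8$,
\begin{equation}\label{moment}
E(|\bar\gamma_{\phi\psi}-\gamma_{\phi\psi}|-\lambda_{jl})_+^{p'}\le\lambda_{jl}^{p'}e^{-B}.
\end{equation}

\subsection*{S3\quad Proof of Theorem 2(i)}

To each zone we attach a logarithmic factor $\Ll$, a time scale $h$, a quantile scale $w$ and an area $V$. With $\varepsilon=(\Ll/n)^{1/2}$, they are
\[
\begin{array}{c|cccc}
\text{zone}&\Ll&h&w&V\\\hline
\mathrm I&\log(e/s)&(\varepsilon s^{1/q})^{1/(m+b)}&1&s\\
\mathrm{II}&\log n&\varepsilon^{1/(m+b-1/q)}&1&h\\
\mathrm{III}&\log n&\varepsilon^{1/(m+a-2/q)}&h&h^2
\end{array}
\]
We use row II when $D=D_1$. We use row III when $D=D_2$, where the last two formulas in \eqref{rate} agree. In every row,
\begin{equation}\label{balance}
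A:=h^mV^{-1/q}=\varepsilon h^{-b}w^{1/2},\qquad r_n=AV^{1/p}.
\end{equation}
For large $n$, the condition $s\ge s_n$ implies $h\le s$. Put $k_*=\log_2(1/h)$, in agreement with Option 2, and write $k=j\vee l$.

\emph{Step 1: reduction to sets of area $s$.} Let $g=\check\beta-\beta$ and $S_1=\{\beta\ne0\}$. We have $|S_1\setminus\hat S_1|\le|\hat S_1\setminus S_1|$, and every value of $|\check\beta|$ on the first set is at most every value on the second. Hence
\[
\|\check\beta\|_{L_p(S_1\setminus\hat S_1)}\le\|\check\beta\|_{L_p(\hat S_1\setminus S_1)}=\|g\|_{L_p(\hat S_1\setminus S_1)}.
\]
Since $\hat\beta-\beta=g1_{\hat S_1}+(g-\check\beta)1_{S_1\setminus\hat S_1}$, it follows that
\[
\|\hat\beta-\beta\|_p\le3\|g\|_{p,s},\qquad\|g\|_{p,s}:=\sup_{|S|\le s}\|g\|_{L_p(S)} .
\]

\emph{Step 2: splitting the error.} Soft thresholding of $\bar\gamma$ at $\lambda$ estimates $\gamma$ with error at most $\min(|\gamma|,2\lambda)+(|\bar\gamma-\gamma|-\lambda)_+$. Accordingly we write $g=\sum_{j,l\ge0}(g_{jl}'+g_{jl}'')$, where the coefficients of $g_{jl}'$ are bounded by the first term and those of $g_{jl}''$ by the second. For $k>k_{\max}$ we take $g_{jl}'=-\beta_{jl}$ and $g_{jl}''=0$. With $B_{jl}$ defined by the same formula for all levels, we claim that
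\begin{equation}\label{two}
\|g_{jl}'\|_q\lesssim2^{-mk},\qquad\|g_{jl}'\|_\infty\lesssim\eta_{jl}:=(B_{jl}/n)^{1/2}2^{bk-l/2}.
\end{equation}
The first bound follows from \eqref{stable} and \eqref{jackson}. For $k\le k_{\max}$, the second follows from $2^{(j+l)/2}\lambda_{jl}\lesssim\eta_{jl}$. For $k>k_{\max}$, we use $m+a-2/q\ge5/2$ to get
\[
\|\beta_{jl}\|_\infty\lesssim2^{-(m-2/q)k}\le2^{ak}2^{-5k/2}\le2^{ak}n^{-1/2}\le\eta_{jl}.
\]

\emph{Step 3: the terms $g_{jl}''$.} Under Option 1 take $K_1\ge a+2$. Summing \eqref{moment} with $p'=1$ over the $O(2^{2k_{\max}})$ coefficients gives
\[
E\sum_{j,l}\|g_{jl}''\|_\infty\lesssim2^{(a+3)k_{\max}}n^{-K_1}\le n^{-1},
\]
which is negligible. By \eqref{median}, all the $g_{jl}''$ vanish with probability $1-O(1/n)$.

Option 2 is used only in zone I, where $p<\infty$. Take $K_1\ge8p(b+1)$. Then \eqref{stable} and \eqref{moment} with $p'=p$ give
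\[
E\|g_{jl}''\|_p\lesssim\eta_{jl}e^{-B_{jl}/p}\lesssim s\,\varepsilon h^{-b}(1+|k-k_*|+l)^{1/2}e^{-|k-k_*|-l}.
\]
At most $l+1$ values of $j$ correspond to a given pair $(k,l)$. The sum over all levels is therefore $\lesssim s\varepsilon h^{-b}\le r_n$.

\emph{Step 4: the terms $g_{jl}'$.} For $0<\vartheta<1$ define
\[
\mu(\vartheta)=\frac\vartheta q-\frac1p,\qquad y(\vartheta)=\mu(\vartheta)-\frac{1-\vartheta}2 .
\]
By \eqref{two}, $\|g_{jl}'\|_{q/\vartheta}\lesssim2^{-\vartheta mk}\eta_{jl}^{1-\vartheta}$. We pass to the norm $\|\cdot\|_{p,s}$ by H\"older's inequality if $\mu<0$, and by \eqref{stable} and the monotonicity of $\ell_p$ norms if $\mu\ge0$. This gives
\begin{equation}\label{interp}
\|g_{jl}'\|_{p,s}\lesssim s^{(-\mu)_+}\,2^{(j+l)\mu_+}\,2^{-\vartheta mk}\,\eta_{jl}^{1-\vartheta}.
\end{equation}
In each zone we choose a value $\vartheta_*\in(0,1)$ and a small fixed $\delta>0$. We apply \eqref{interp} with $\vartheta=\vartheta_*+\delta$ for $k>k_*$, and with $\vartheta=\vartheta_*-\delta$ for $k\le k_*$.

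In zone I, let $\Lambda=m+b$ and $\vartheta_*=b/\Lambda$. Then $\Lambda\mu(\vartheta_*)=b(D-D_1)<0$. By \eqref{balance}, the bound \eqref{interp} is at most a constant times
\[
r_n\,2^{-\delta\Lambda|k-k_*|}\,2^{-(1-\vartheta)l/2}(1+|k-k_*|+l)^{1/2}.
\]
Its sum over $(j,l)$ is $O(r_n)$. The same computation with $\Ll=\log n$ proves the assertion about Option 1 in this zone.

In zone II, let $\Lambda=m+b-1/q$ and $\vartheta_*=(b-1/p)/\Lambda$. Then $r_n=\varepsilon^{1-\vartheta_*}$, $\varepsilon=2^{-\Lambda k_*}$ and
\[
\Lambda\mu(\vartheta_*)=b(D-D_1),\qquad\Lambda y(\vartheta_*)=(a+1)(D-D_2).
\]
So $\mu\ge0$ and $y<0$ near $\vartheta_*$. This includes $p=q=\infty$, where $\mu$ vanishes identically. Using $j\le k$, we bound \eqref{interp} by a constant times
\[
\varepsilon^{1-\vartheta}2^{\Lambda(\vartheta_*-\vartheta)k}2^{yl}=r_n\,2^{-\delta\Lambda|k-k_*|}\,2^{yl},
\]
which again sums to $O(r_n)$.

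In zone III, let $\Lambda=m+a-2/q$ and $\vartheta_*=(a-2/p)/\Lambda$. Again $r_n=\varepsilon^{1-\vartheta_*}$, $\varepsilon=2^{-\Lambda k_*}$ and $\Lambda y(\vartheta_*)=(a+1)(D-D_2)$. The last quantity is now positive, which forces $\vartheta_*>0$. Also $\vartheta_*<1$, because $m>2D$. Thus $\mu>y>0$ near $\vartheta_*$, and \eqref{interp} is at most a constant times
\[
r_n\,2^{-\delta\Lambda|k-k_*|}\,2^{-\mu(k-j)-y(k-l)} .
\]
This also sums to $O(r_n)$.

In the boundary cases we use the value $\vartheta_*$ of zone II if $D=D_1$, and that of zone III if $D=D_2$. Both $\mu$ and $y$ are nondecreasing, and $y$ is strictly increasing. The required signs therefore hold at $\vartheta_*+\delta$, and the levels $k>k_*$ contribute $O(r_n)$ as before. For $k\le k_*$ we take $\vartheta=\vartheta_*$. Each of these $O(\log^2n)$ pairs $(j,l)$ then contributes $O(r_n)$. Together with Steps 1 and 3, this proves Theorem 2(i). \qed

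\subsection*{S4\quad The Minimax Lower Bounds and Corollary 1}

We use two standard facts. The first is Lemma 4.10 of Massart (2007). If $1\le K\le J/4$, there is a family $\mathcal I$ of $K$-element subsets of $\{1,\dots,J\}$ whose pairwise symmetric differences have more than $K/2$ elements, with $\log|\mathcal I|\ge0.233K\log(J/K)$. The second is Fano's inequality. If each of $|\mathcal I|$ distributions has Kullback--Leibler divergence at most $x$ from a common distribution, then every test between them errs with probability at least $1-(x+\log2)/\log|\mathcal I|$ under one of them.

Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside $(-2,2)$. Let $u_0$ be the midpoint of $\U$ and $w_0=|\U|/4$. For $0<w\le1$, put $\chi_w(u)=\chi\{(u-u_0)/(w_0w)\}$. With $U$ uniform on $[0,1]$ and independent of $W$, let $P_{f,w}$ be the law of $(Y,W)$ when
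\begin{equation}\label{family}
Y=U+\chi_w(U)\ip fX .
\end{equation}
Write $P_0$ for the law with $f=0$.

If $\|f\|_2/w$ is small enough, then $Q_u=u+\chi_w(u)\ip fX$ has derivative in $[1/2,3/2]$ and maps each of $[0,1]$ and $\U$ onto itself. So \eqref{model} and (C2) hold, with $\bm\alpha(u)=(u,0,\dots,0)^\top$ and $\beta=f\otimes\chi_w$. The conditional density at $Q_u$ is $1/Q_u'$. Since $\int_0^1(Q_u'-1)\,du=0$ and $x-\log(1+x)\le x^2$ for $|x|\le1/2$,
\begin{equation}\label{KL}
\mathrm{KL}(P_{f,w},P_0)=E\int_0^1(Q_u'-1-\log Q_u')\,du\lesssim w^{-1}E\ip fX^2 .
\end{equation}

For small $h$, choose a level $j$ with $2^{-j}\asymp h$ whose elements have supports of length at most $h$. Select $J\asymp1/h$ of them, $\phi_1,\dots,\phi_J$, with disjoint supports.

\medskip\noindent\emph{Proof of Theorem 2(ii).} Fix a design as in the statement; the example in Section 3 shows that one exists. Take $\Ll,h,w,V$ and $A$ from Section S3. Let $K=\lfloor\min(s/h,J/4)\rfloor$ in zone I and $K=1$ otherwise. For large $n$,
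\[
1\le K\le J/4,\qquad Khw\le s,\qquad Khw\asymp V,\qquad\log(J/K)\asymp\Ll .
\]
For $I\in\mathcal I$ and a small constant $c>0$, put $f_I=cAh^{1/2}\sum_{i\in I}\phi_i$ and $\beta_I=f_I\otimes\chi_w$.

The non-null region of $\beta_I$ has area at most $Khw\le s$. Since $h\le w$, we have $\|\beta_I\|_{W_q^m}\lesssim cAh^{-m}V^{1/q}=c$. Since $V\ge h^2$, we also have $\|f_I\|_\infty\lesssim A\le h^{m-2/q}\le h^2=o(w)$. Hence $P_{f_I,w}\in\mathcal P(s)$. Distinct members of $\mathcal I$ satisfy
\[
\|\beta_I-\beta_{I'}\|_p\gtrsim cAV^{1/p}=cr_n .
\]
By \eqref{KL}, \eqref{reverse} and \eqref{balance},
\[
n\,\mathrm{KL}(P_{f_I,w},P_0)\lesssim c^2nKA^2h^{2b}/w=c^2K\Ll\lesssim c^2\log|\mathcal I| .
\]
Moreover $\log|\mathcal I|\to\infty$ uniformly in $s$, because $J\to\infty$. For small $c$, every test therefore errs with probability at least $1/2$ under some $I$. Applying this to the test that selects the $\beta_I$ nearest to $\beta^\dagger$ proves the claim. \qed

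\medskip\noindent\emph{Proof of the lower bound in Theorem 1.} Take $h=n^{-1/(2m+2)}$, $w=1$, $K=\lfloor J/4\rfloor$ and $f_I=ch^{m+1/2}\sum_{i\in I}\phi_i$. Let $X=J^{-1/2}\sum_{i\le J}\epsilon_i\phi_i$, with random signs independent of each other and of $\bm Z$. Conditions (C1)--(C3) hold as above. The squared prediction distances between distinct hypotheses are $\gtrsim c^2h^{2m+1}$. By \eqref{KL}, the divergences of the samples are $\lesssim c^2nh^{2m+1}=c^2/h\lesssim c^2\log|\mathcal I|$. Fano's inequality gives a risk of order at least $h^{2m+1}=n^{-(2m+1)/(2m+2)}$. Adding small independent components along the remaining basis functions makes all eigenvalues of the covariance positive and changes nothing in this argument. \qed

\medskip\noindent\emph{Proof of Corollary 1.} For $p=\infty$ zone I is empty, and $mq\ne2(a+1)$ excludes the only boundary case. Also $\|\cdot\|_{\infty,s}=\|\cdot\|_\infty$. Steps 3 and 4 of Section S3 show that $\|\check\beta-\beta\|_\infty\le K_3r_n$ with probability $1-O(1/n)$. Both functions are continuous, so the two inclusions follow.

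For the converse, use the hypotheses in the proof of Theorem 2(ii), where now $K=1$. Their non-null regions are disjoint, and $\|\beta_I\|_\infty>cr_n$ for a suitable constant $c>0$. If $S^\dagger$ satisfies the two inclusions, its complement is a nonempty subset of the true non-null region and so determines $I$. We showed that every test errs with probability at least $1/2$ under some hypothesis. \qed

\subsection*{S5\quad Proof of Theorem 3}

The proof rests on the familiar fact that a quantile fit is unchanged when responses move without crossing it (Koenker, 2005, Chapter 2). Put
\[
h=n^{-1/\{2(m+b-2/q)\}},\qquad A=h^{m-2/q}=n^{-1/2}h^{-b},\qquad f=cAh^{1/2}\phi_1,
\]
and use a design satisfying the conditions of Theorem 2(ii). From the same pairs $(U_i,X_i)$, generate three samples $Y^0,Y^1,Y^2$ by \eqref{family}, with laws $P_0$, $P_{f,h}$ and $P_{f,1}$.

As in Section S4, and since $h\le s_n$, the first two laws belong to $\mathcal P(s)$. The third serves only for comparison. By \eqref{KL}, $n\,\mathrm{KL}(P_{f,1},P_0)\lesssim c^2$. For small $c$, Pinsker's inequality shows that $P_{f,1}^n$ and $P_0^n$ are within total variation distance $1/4$.

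Let $\zeta=w_0h$ and $\varrho=\|f\|_p/2$, and fix $u$ with $|u-u_0|\le\zeta/4$. Denote the level-$u$ fit to $Y^r$ by $(z^r,f^r)$. Let $\mathcal G$ be the event that the empirical distribution function of the $U_i$ is uniformly within $\zeta/8$ of the uniform one. Since $nh^2\to\infty$, we have $P(\mathcal G)\to1$.

Suppose that $\mathcal G$ occurs and that $\|f^1-f\|_p<\varrho$. Because $p\ge2$ and $A\le h^2$, all the numbers $\ip f{X_i}$ and $\ip{f^1}{X_i}$ are $O(h^2)$. The intercept is not penalized, so $z^1$ is a sample $u$-quantile of numbers of the form $U_i+O(h^2)$. Thus $|z^1-u|\le\zeta/8+O(h^2)$. For large $n$, every fitted value $z^1+\ip{f^1}{X_i}$ is then within $\zeta/2$ of $u_0$.

If $|U_i-u_0|\le\zeta$, then $Y_i^1=Y_i^2$. Otherwise $Y_i^1$ and $Y_i^2$ both equal $U_i+O(h^2)$, and they lie strictly on the same side of the fitted value. The criteria \eqref{levelwise} for $Y^1$ and $Y^2$ therefore differ by a constant in a neighbourhood of $(z^1,f^1)$. By convexity, this point also minimizes the second criterion, and the two sets of minimizers agree near it. A local minimizer of the norm on a convex set is a global one, so $f^2=f^1$.

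It follows that, uniformly in such $u$,
\begin{align*}
P(\|f^1-f\|_p<\varrho)&\le P(\|f^2-f\|_p<\varrho)+o(1)\\
&\le P(\|f^0-f\|_p<\varrho)+\tfrac14+o(1)\le P(\|f^0\|_p\ge\varrho)+\tfrac14+o(1).
\end{align*}
Hence $E\|f^1-f\|_p+E\|f^0\|_p\ge\varrho/2$ for large $n$. At these levels the true slope is $f$ under $P_{f,h}$ and zero under $P_0$. We integrate over the interval of length $\zeta/2$ and apply H\"older's inequality in $u$. The sum of the two $L_p(\Omega)$ risks is then at least a constant times
\[
\varrho h^{1/p}\asymp Ah^{2/p}=h^{m-2D},
\]
which is the stated bound.

It remains to compare exponents. The derivative of $x\mapsto(m-xD)/(m+b-x/q)$ has the sign of $D_1-D$. When $D>D_1$, its value at $x=2$ is smaller than its value at $x=1$, which settles $D_1<D\le D_2$. In zone III the comparison follows from $b>a$ and $m>2D$. \qed

\end{document}
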